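# Minimax Estimation of Low Rank Matrix Valued Functions over Arbitrary Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $m\times m$ matrix valued function whose values are close to rank $r$ and whose entries belong to a bounded class $\mathcal F$. We observe $n$ noisy entries at random arguments. For Hölder classes, the minimax rate is known to be the scalar rate at sample size $n/(mr)$, up to logarithms. We determine the optimal rate for every class $\mathcal F$ and every $r\ge2$, in the sense of oracle inequalities and up to factors $m^{o(1)}$. It solves a Le Cam equation in which the entropy of a packing is divided by the measure of the set where its members differ. No smoothness, convexity, incoherence or spectral gap is assumed. The rule $n\mapsto n/(mr)$ fails in general, and isometric classes can have different rates. For Besov classes we find the rate up to a logarithmic factor and attain it in polynomial time. For entries of bounded variation it equals $\min\{(mr/n)^{1/2},(m^{3/2}r^{1/2}/n)^{2/3}\}$.

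## 1. Introduction

Let $(T,\mu)$ be a probability space and let $A:T\to\mathbb R^{m\times m}$ have all its entries in a class $\mathcal F$. We consider the regression model
$$\mathbb E(Y_k\mid\tau_k,X_k)=\langle A(\tau_k),X_k\rangle,\qquad k=1,\dots,n,\tag{1.1}$$
in which $\tau_k$ has law $\mu$, $X_k$ selects a uniformly random entry, and $Y_k$ is bounded. Each $A(t)$ is close to rank $r$, but its row and column spaces may move freely with $t$. We ask how much the low rank structure helps.

Zhou [25] introduced this problem and solved it for Hölder classes on $[0,1]$, where the rate is $(mr/n)^{2\beta/(2\beta+1)}$ up to a logarithm. Chen, Yang and Yao [5] obtained the corresponding upper bound for twice differentiable functions, allowing dependent observations. Xu and Davenport [23] studied a random drift, and Wang and Wong [22] studied function valued entries with fixed row and column spaces. Constant $A$ is ordinary matrix completion [14, 17].

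The Hölder rate suggests a general rule: the matrix problem should behave like scalar regression over $\mathcal F$ with $n/(mr)$ observations. The following examples test this rule.

**Example 1. Abrupt changes.** Ratings jump at unknown times, and items are popular only briefly. A natural class is a ball of functions of bounded variation.

**Example 2. Regime switching.** Each entry switches on when a covariate in $\mathbb R^d$ crosses its own unknown hyperplane. Here $\mathcal F$ is a parametric class.

**Example 3. Many covariates.** Each entry is a polynomial of bounded degree in many binary covariates, possibly subject to sparsity or other constraints.

We show that the rule is correct in Example 3. In Examples 1 and 2 it gives the wrong power of $n$.

In scalar regression, the theory of Le Cam, Birgé, and Yang and Barron [16, 3, 24] gives the rate at sample size $N$ as $\sup\min\{u^2,H/N\}$. The supremum runs over local packings of $\mathcal F$ with separation $u$ and log-cardinality $H$. We attach to each packing a *footprint* $\phi:T\to[0,1]$, which is roughly the indicator of the set where its members differ. The matrix rate is then
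$$\inf_w\ \sup_{H\ge nu^2/m^2}\ \min\Big\{u^2,\ \frac{mr}{n}\cdot\frac{H}{\int\phi\, w\,d\mu}\Big\},\tag{1.2}$$
where $w$ runs over probability densities. Division by the footprint has a simple cause. Packings with disjoint footprints can be placed in different columns without increasing the rank at any $t$. Our main result says that this is the only obstruction to the rule, whatever the class.

In section 3, we construct an estimator that attains (1.2). In section 4, we give a polynomial time estimator for Besov classes. In section 5, we prove matching lower bounds. For bounded variation the rate is
$$\min\Big\{\Big(\frac{mr}{n}\Big)^{1/2},\ \Big(\frac{m^{3/2}r^{1/2}}{n}\Big)^{2/3}\Big\}.\tag{1.3}$$
Thus the scalar exponent $2/3$ appears only after $m^3/r$ observations, and then with the geometric mean of $mr$ and $m^2$ as the dimension. In section 6, we evaluate (1.2) in Examples 2 and 3 and exhibit isometric classes with different rates.

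The general upper bound rests on a coding argument. Each entry is predicted from a few sampled rows and columns, the predictor may abstain on a small set of arguments, and the code supplies what is missing there. The prediction step combines ridge leverage scores [1, 7], their behavior under uniform sampling [6], leave-one-out regression [10], and the exchangeability argument of conformal prediction [21]. Abstention in static matrix completion was studied, with a different aim, in [13]. The footprint resembles the region of disagreement in active learning [12]. We know of no earlier counterpart of (1.2) or (1.3).

## 2. Preliminaries

### 2.1 Notations

For a real function, $\|f\|$ is its $L_2(\mu)$ norm. For a matrix $M$, we write $\|M\|_F$ and $\|M\|_{\rm op}$ for the Frobenius and operator norms, and $M_i$ for its $i$-th row. Put
$$\mathrm{tail}_r(M)=\min_{\mathrm{rank}(M')\le r}\|M-M'\|_F^2,\qquad 1\le r\le m.$$
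For a matrix valued function, let
$$\|A\|_\Pi^2=\frac1{m^2}\int\|A(t)\|_F^2\,d\mu,\qquad \Delta_r(A)=\frac1{m^2}\int\mathrm{tail}_r(A(t))\,d\mu .$$
For a probability density $w$, set $w(\phi)=\int\phi w\,d\mu$ and $w(E)=w(\mathbf 1_E)$. A set is $u$-separated if distinct members are at distance at least $u$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

### 2.2 Sampling model and risk

The class $\mathcal F$ is any nonempty set of measurable functions $T\to[-1,1]$. The triplets in (1.1) are i.i.d. The matrix $X_k$ is uniform on $\{e_ie_j^\top:i,j\in[m]\}$ and independent of $\tau_k$, and $|Y_k|\le2$. For $K\ge0$, define
$$R_K(n)=\inf_{\hat A}\ \sup\ \big\{\mathbb E\|\hat A-A\|_\Pi^2-K\Delta_r(A)\big\}.$$
The supremum is over all such distributions with $A\in\mathcal F^{m\times m}$. So $R_K(n)$ is the best remainder in an oracle inequality with leading constant $K$. It is nonincreasing in $K$, and it bounds the minimax risk over functions of rank at most $r$.

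### 2.3 Clusters and footprints

**Definition 1.** A *local packing of scale* $u>0$ is a finite set $\mathcal C\subset\mathcal F$ with at least two members, such that $u\le\|f-f'\|\le4u$ for distinct $f,f'\in\mathcal C$. Its entropy is $H=\log|\mathcal C|$.

For $\kappa\ge4$, a $\kappa$-*cluster* is a local packing together with a function $g\in L_2(\mu)$ and measurable sets $E_f$ such that
$$\|(f-g)\mathbf 1_{T\setminus E_f}\|\le u/\kappa\qquad\text{for all }f\in\mathcal C.$$
Its *footprint* is
$$\phi=\min\Big\{1,\ \frac m{|\mathcal C|}\sum_{f\in\mathcal C}\mathbf 1_{E_f}\Big\}.$$

If all $E_f$ equal one set $E$, then $\phi=\mathbf 1_E$. In general, $\phi(t)$ bounds the probability that $t\in E_f$ for at least one of $m$ random members $f$.

**Definition 2.** For real $n>0$, let $\psi_\kappa(n)$ be the quantity (1.2), with the supremum over $\kappa$-clusters. We use the conventions $\sup\emptyset=0$ and $H/0=\infty$. Let
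$$\psi^0(N)=\sup\min\{u^2,H/N\}$$
be the scalar Le Cam rate, with the supremum over all local packings.

Clearly $\psi_\kappa(n)$ is nonincreasing in both $n$ and $\kappa$.

## 3. A Least Squares Estimator for Arbitrary Classes

Fix $\kappa\ge4$, a real number $n_0\ge1$, and an integer $1\le\ell\le m$. Put
$$\varepsilon^2=\psi_\kappa(n_0)+\frac1{n_0},\qquad K_0=(84\kappa)^{2\ell^2}.$$
Let $\eta_k=2^k\varepsilon$ for $k=0,1,\dots$, stopping at the first $k$ with $\eta_k\ge1$. Let $\mathcal N_k$ be a maximal $4\sqrt{K_0}\,\eta_k$-separated subset, in the norm $\|\cdot\|_\Pi$, of
$$\{B\in\mathcal F^{m\times m}:\Delta_r(B)\le\eta_k^2\}.$$
The proof will show that $\mathcal N=\bigcup_k\mathcal N_k$ is finite. Define
$$\hat A\in\arg\min_{B\in\mathcal N}\sum_{k=1}^n\big(Y_k-\langle B(\tau_k),X_k\rangle\big)^2.\tag{3.1}$$
The next theorem is our main result. It is proved in section 7.1.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds for every class $\mathcal F$. If $n\ge C\ell^2n_0\log(\kappa mn_0)$ and $K=(C\kappa)^{2\ell^2}$, then for all $A\in\mathcal F^{m\times m}$,*
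$$\mathbb E\|\hat A-A\|_\Pi^2\le K\Delta_r(A)+K\Big(\frac mr\Big)^{2/\ell}\Big(\psi_\kappa(n_0)+\frac1{n_0}\Big).$$

**Remark 1.** For fixed $\kappa$ and $m\ge2$, take $\ell=\lceil(\log m)^{1/3}\rceil$. Both $K$ and $(m/r)^{2/\ell}$ are then $\exp\{O((\log m)^{2/3})\}=m^{o(1)}$. We do not know whether these factors can be made polylogarithmic. We make no computational claim for (3.1).

## 4. A Spectral Estimator for Besov Classes

In this section $\mu$ is Lebesgue measure on $[0,1]$. Fix $1\le p\le2$, $\beta\ge1/p$ and $L>0$. Let $\mathcal B(\beta,p,L)$ consist of the functions $f:[0,1]\to[-1,1]$ whose $L_p$ modulus of smoothness of order $\lfloor\beta\rfloor+1$ is at most $Lh^\beta$ at every step $h>0$. This is a ball of $B^\beta_{p,\infty}$. Set
$$\beta_0=\beta-\frac1p+\frac12,\qquad\gamma=\frac{1/p-1/2}{\beta},\qquad Q=\frac mr,$$
and
$$\rho(N)=\min\Big\{N^{-\frac{2\beta_0}{2\beta_0+1}},\ \big(Q^\gamma/N\big)^{\frac{2\beta}{2\beta+1}}\Big\}.\tag{4.1}$$
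The first term attains the minimum for $N\le Q^{2\beta_0+1}$, and the second for larger $N$.

Let $P_j$ be the orthogonal projector onto piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on the dyadic intervals of length $2^{-j}$. Denote its kernel by $D_j$. Let $(\chi_{j\nu})_\nu$ be Alpert's orthonormal basis [2] of the range of $P_{j+1}-P_j$. Put $N=n/(mr\log n)$ and $\zeta^2=Q/N$. There are two cases.

- **Case I:** $N\le Q^{2\beta_0+1}$. Take $J=\lfloor\log_2N^{1/(2\beta_0+1)}\rfloor$ and $\mathcal J=\emptyset$.
- **Case II:** $N>Q^{2\beta_0+1}$. Take $J=\lfloor\log_2(NQ^{2/p-1})^{1/(2\beta+1)}\rfloor$ and $\mathcal J=\{j\ge J:2^j\le\zeta^{-2}\}$.

Let $\mathrm{soft}$ denote entrywise soft thresholding at $C_1\zeta$, where $C_1=C_1(\beta)$ is sufficiently large. Define
$$\tilde A(t)=\frac{m^2}n\sum_kY_kD_J(\tau_k,t)X_k+\sum_{j\in\mathcal J}\sum_\nu\mathrm{soft}\Big(\frac{m^2}n\sum_kY_k\chi_{j\nu}(\tau_k)X_k\Big)\chi_{j\nu}(t).\tag{4.2}$$
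Let $\check A(t)$ be a best rank $r$ approximation of $\tilde A(t)$. It is computable in polynomial time at each $t$. The following bound is proved in section 7.2.

**Theorem 4.1.** *Let $\mathcal F=\mathcal B(\beta,p,L)$, $n\ge3$ and $n\ge mr\log n$. For all $A\in\mathcal F^{m\times m}$,*
$$\mathbb E\|\check A-A\|_\Pi^2\le C\Delta_r(A)+C(\beta,p,L)\,\rho\Big(\frac n{mr\log n}\Big).$$

**Remark 2.** In scalar regression with $p<2$, linear smoothers lose a power of $n$ against wavelet thresholding [9]. Here Case I uses a linear smoother with one bandwidth, followed by rank truncation, and it covers all $n\le m^3/r$. By Theorem 5.2 below, spatial adaptation can gain at most a logarithm in this range.

## 5. Minimax Lower Bounds

We begin with the converse to Theorem 3.1. The theorem and its corollary are proved in sections 7.3 and 7.5.

**Theorem 5.1.** *For every class $\mathcal F$, all $2\le r\le m$, $n\ge1$ and $\kappa\ge4$,*
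$$R_{\kappa^2/4160}(n)\ \ge\ \frac{\psi_\kappa(48n)}{128\,\kappa^2}.$$

**Corollary 5.1.** *Consider any sequence of problems $(T,\mu,\mathcal F,m,r,n)$ with $m\to\infty$, $r\ge2$ and $\log n=O(\log m)$. For any sequence $\delta\ge1/n$, the following are equivalent.*

*(a) $R_K(n')\le m^{o(1)}\delta$ for some $K\le m^{o(1)}$ and $n'\le m^{o(1)}n$.*

*(b) $\psi_\kappa(n')\le m^{o(1)}\delta$ for some $\kappa\le m^{o(1)}$ and $n'\le m^{o(1)}n$.*

*If $\mathcal F$ is convex or $n\le m^2/288$, the equivalence also holds with $n'=n$ in both statements.*

For Besov classes the lower bound holds for functions of exactly low rank. The proof is in section 7.4.

**Theorem 5.2.** *Let $1\le r\le m$ and $n\ge mr$. Over functions $A$ with entries in $\mathcal B(\beta,p,L)$ and $\mathrm{rank}\,A(t)\le r$ for all $t$,*
$$\inf_{\hat A}\sup\mathbb E\|\hat A-A\|_\Pi^2\ \ge\ c(\beta,p,L)\,\rho\Big(\frac n{mr}\Big).$$
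*For $\beta=p=1$, the bound also holds for entries of total variation at most $L$.*

**Remark 3.** Functions bounded by one with variation at most $L$ lie in $\mathcal B(1,1,2L)$. Hence Theorems 4.1 and 5.2 give (1.3) up to a logarithm. The functions used in the lower bound are infinitely differentiable, and all their derivatives have rank at most $r$. So the rank assumption on derivatives made in [25] would not improve the rate.

**Remark 4.** For general classes we use $R_K$ because the exactly low rank risk is unstable under perturbations of $\mathcal F$. Take $\beta=p=1$ and $n=mrk^2$, with an integer $k\le m/r$. The construction in section 7.4 then uses only $k+1$ entry functions, all vanishing at $0$, and gives risk at least $c/k$.

Now add distinct, arbitrarily small constants to these functions. A function $A$ of rank at most $r$ is then determined by $A(0)$, and hence by at most $r$ rows and $r$ columns of $A(0)$. There are at most $4^m(k+1)^{2mr}$ candidates, so least squares has risk $O(k^{-2}\log(k+1))$.

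## 6. Evaluating the Rate

The following proposition compares $\psi_\kappa$ with the scalar rate. It is proved in section 7.5.

**Proposition 6.1.** *(i) If $\mathcal F$ is convex or $n\le m^2/6$, then*
$$\psi_\kappa(n)\ge\psi^0\Big(\frac n{mr}\Big),\qquad\text{and}\qquad\psi_\kappa(n_0)\le\frac n{n_0}\,\psi_\kappa(n)\quad\text{for }n_0\le n.$$

*(ii) If $\|f-f'\|_{L_4}\le B\|f-f'\|$ for all $f,f'\in\mathcal F$, with $B\ge1$, then $\psi_\kappa(n)\le32B^4\,\psi^0(n/(mr))$.*

**Many covariates.** Polynomials of degree $k$ on the uniform cube $\{-1,1\}^d$ satisfy (ii) with $B=3^{k/2}$, by Bonami's lemma [18]. Thus the rule $n\mapsto n/(mr)$ gives an upper bound, up to $m^{o(1)}$, for every class in Example 3. It is sharp under the last condition of Corollary 5.1.

**Isometric classes with different rates.** Let $\mathcal F$ consist of the functions on $[0,1]$ whose supremum norm and total variation are at most $1/3$. Their Haar coefficients have $\ell_1$ norm at most
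$$\tfrac13\Big(1+\sum_{j\ge0}2^{-j/2-1}\Big)<1.$$
Replace the Haar functions by independent random signs. This maps $\mathcal F$ isometrically onto a convex class $\mathcal F'$ that is bounded by one.

Both classes have metric entropy $O(1/u)$ [4], and $\mathcal F'$ satisfies (ii) with $B=3^{1/4}$. So for $mr\le n\le m^3/r$, the rate for $\mathcal F'$ is at most $m^{o(1)}(mr/n)^{2/3}$. The construction of section 7.4 shows that the rate for $\mathcal F$ is at least $c(mr/n)^{1/2}$. Hence no formula that uses only the $L_2$ metric of the class can give the matrix rate.

**Regime switching.** Let $\mu$ be uniform on the sphere in $\mathbb R^d$, $d\ge2$, and let $\mathcal F$ consist of the indicators $f_v=\mathbf 1\{\langle v,t\rangle>0\}$ with $v$ a unit vector. Then
$$c\kappa^{-1/2}\delta\le\psi_\kappa(n)\le C\delta,\qquad\delta=\min\Big\{1,\ \sqrt{\frac{mrd}n},\ \frac{m^2d}n\Big\}.\tag{6.1}$$
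The rule would have predicted $mrd/n$.

To verify (6.1), note that $\pi\|f_v-f_{v'}\|^2$ is the angle between $v$ and $v'$. By comparing volumes, local packings have $H\le Cd$, and $H\ge cd$ is attained at every scale $u\le c$. Inequality (7.5) below gives $\int\phi\,d\mu\ge u^2/8$. Taking $w=1$ proves the upper bound.

For the lower bound, take such a packing and let $g=f_{v_0}$ be one of its members. Project $t$ onto the plane spanned by $v$ and $v_0$. The event $f_v(t)\ne g(t)$ has probability at most $16u^2$ and is independent of the length $\varrho$ of this projection. On that event, $|\langle v_0,t\rangle|\le16\pi u^2\varrho$. Since $\mathbb E\varrho^2=2/d$, Markov's inequality allows the common set
$$E=\{t:|\langle v_0,t\rangle|\le C\kappa u^2/\sqrt d\},\qquad\mu(E)\le C'\kappa u^2.$$
For any density $w$, some rotation of the cluster has $w(E)\le\mu(E)$. Now take $u^2=c\kappa^{-1/2}\delta$.

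## 7. Proofs

### 7.1 Proof of Theorem 3.1

Write $\Lambda=\log(\kappa mn_0)$ and $q=(m/r)^{1/\ell}$. Since $\varepsilon^2>\psi_\kappa(n_0)$, there is a density $w$ such that every $\kappa$-cluster of scale $u\ge\varepsilon$ satisfies
$$H\le\frac{n_0u^2}{m^2}+\frac{n_0\varepsilon^2}{mr}\,w(\phi).\tag{7.1}$$
We fix this $w$.

The first lemma predicts one entry of a matrix. The predictor abstains on an event $E$ that it can recognize, and it may fail on a rarer event $E'$ that it cannot. The lemma is proved in the appendix.

**Lemma 1.** *Let $B,B'$ be random $m\times m$ matrices taking finitely many values. Let $I$ be a list of $s$ i.i.d. uniform indices in $[m]$, independent of $B$. Let $J$ be a list of $2s'$ indices and let $i,j$ be two more, all i.i.d. uniform and independent of $(B,I,B')$. Put*
$$\sigma^2=m^{-2}\,\mathbb E\big[64\,\mathrm{tail}_r(B)+8\|B-B'\|_F^2\big].$$
*There are a random variable $g$ and events $E,E'$ such that*
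$$\mathbb P(E)\le\frac{8r}s+\frac{4r}{s'},\qquad\mathbb P(E')\le\frac{4r}{ss'},\qquad\mathbb E\,(B'_{ij}-g)^2\mathbf 1_{(E\cup E')^c}\le3\sigma^2.$$
*Here $g$ and $\mathbf 1_E$ are Borel functions of $\sigma^2$, $j$, $J$, the rows $(B_k)_{k\in I}$ and the entries $(B'_{ik})_{k\in J}$. The indicator $\mathbf 1_{E'}$ is a Borel function of $B$, $B'$ and the indices.*

The second lemma encodes one function, given such a prediction. Fix *side information* $(f^0,g,E)$, where $f^0\in\mathcal F$, $g:T\to[-1,1]$ is measurable, and $E\subset T$ is measurable. For $f\in\mathcal F$ and measurable $E'\subset T$, put
$$\mathrm{cost}(f,E')=\frac{n_0}{m^2}\|f-f^0\|^2+\frac{n_0\varepsilon^2}{mr}\big(w(E)+m\,w(E')\big),$$
$$\mathrm{err}(f,E')=\|(f-g)\mathbf 1_{(E\cup E')^c}\|.$$

**Lemma 2.** *Each pair $(f,E')$ can be assigned a binary message from which a decoder, knowing only the side information, recovers $\hat f\in\mathcal F$ with*
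$$\|\hat f-f\|\le\max\{\varepsilon,\ 2\kappa\,\mathrm{err}(f,E')\}.$$
*The message is empty if $\mathrm{cost}(f,E')\le1/8$. Otherwise it is self-delimiting and has at most $C\Lambda\,\mathrm{cost}(f,E')$ bits.*

*Proof.* For $P>0$ and $v\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$, let $\mathcal S(P,v)$ be the set of $f\in\mathcal F$ for which some $E'_f$ gives $\mathrm{cost}\le P$ and $\mathrm{err}\le v/\kappa$.

A local packing of scale $u\ge v$ inside $\mathcal S(P,v)$ is a $\kappa$-cluster with $E_f=E\cup E'_f$. It satisfies
$$u\le2\max_f\|f-f^0\|,\qquad\phi\le\mathbf 1_E+\frac m{|\mathcal C|}\sum_f\mathbf 1_{E'_f}.$$
So (7.1) gives $H\le4P+P=5P$. This has two consequences.

First, for $u\ge v$, the part of $\mathcal S(P,v)$ in a ball of radius $2u$ is covered by at most $e^{5P}$ balls of radius $u$ centered in $\mathcal S(P,v)$. The diameter of $\mathcal F$ is at most $2$, and $v\ge n_0^{-1/2}$. Repeated halving therefore gives a $v$-net of $\mathcal S(P,v)$ with at most $e^{CP\Lambda}$ members.

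Second, $5/8<\log2$, and any two functions at distance $u$ form a local packing of scale $u$. Hence $\mathcal S(1/8,v)$ has diameter at most $v$. These sets increase with $v$. Choose a *default* function in the first nonempty one, if there is one.

Given $(f,E')$, take the least $v=2^k\varepsilon$, $k\ge0$, with $v\ge\kappa\,\mathrm{err}$. Since $\mathrm{err}\le2$, we have $k\le C\Lambda$. If $\mathrm{cost}\le1/8$, send nothing; the default is within $v$ of $f$. Otherwise send $k$ and $P=\lceil\mathrm{cost}\rceil$ in unary, followed by the index of a net point within $v$ of $f$. $\square$

We now combine the two lemmas to bound the local entropy of the matrix class.

**Lemma 3.** *Let $\eta\ge\varepsilon$, $U\ge q\varepsilon$ and $A^0\in\mathcal F^{m\times m}$. Let $\mathcal P\subset\mathcal F^{m\times m}$ be finite and $4\sqrt{K_0}\,\eta$-separated. Suppose that $\Delta_r(A)\le\eta^2$ and $\|A-A^0\|_\Pi\le U$ for all $A\in\mathcal P$. Then*
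$$\log|\mathcal P|\le C\ell^2\Lambda n_0U^2.$$

*Proof.* Let $A$ be uniform on $\mathcal P$. Put $s_a=\lceil rq^a\rceil$ for $0\le a\le\ell$. Then $s_0=r$, $s_\ell=m$ and $s_a\le2qs_{a-1}$.

For $1\le a<\ell$, draw a list $I_a$ of $s_a$ uniform indices. For $1\le a\le\ell$ and $1\le b<\ell$, draw a list $J_{a,b}$ of $2s_b$ uniform indices. All draws are independent of each other and of $A$. Set $I_\ell=J_{a,\ell}=[m]$. The decoder is given $\mathcal P$, $A^0$ and these lists.

*Step 1: reconstructions.* We define $A^{a,b}\in\mathcal F^{m\times m}$ for the stages $(a,b)\in[\ell]^2$, in lexicographic order. For every position $(i,j)$, let $A^{a,b}_{ij}$ be the output of Lemma 2 for $f=A_{ij}$ and $f^0=A^0_{ij}$, with $g,E,E'$ chosen as follows.

If $a=1$ or $b=1$, take $g=0$, $E=T$ and $E'=\emptyset$. Otherwise apply the rules of Lemma 1 at each $t\in T$ to
$$B=A^{a-1,\ell}(t),\qquad B'=A^{a,b-1}(t),\qquad I=I_{a-1},\qquad J=J_{a,b-1}.$$
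For each $(i,j)$ this gives a function $g$ and two subsets $E,E'$ of $T$. We clip $g$ to $[-1,1]$, which does not increase its error. The numbers $\sigma^2(t)$ are deterministic, so the decoder knows them. The underlying probability space is finite, so everything is measurable.

By induction, stage $(a,b)$ depends only on $A$, on the $I_{a'}$ with $a'<a$, and on the $J_{a',b'}$ with $(a',b')<(a,b)$. This gives the independence required in Lemma 1.

*Step 2: distortion.* Fix a stage. Let $e$ be the maximum of $\eta^2$ and the errors $\mathbb E\|A^{a',b'}-A\|_\Pi^2$ of all earlier stages. From now on, expectations also average over a uniform position $(i,j)$.

Suppose that $a,b\ge2$. Since $\Delta_r(B)\le2\Delta_r(A)+2\|B-A\|_\Pi^2$,
$$\int\sigma^2(t)\,d\mu\le64\cdot4e+8\cdot4e=288e.$$
Lemma 1 and Fubini's theorem give $\mathbb E\,\mathrm{err}^2\le2e+6\cdot288e=1730e$. If $a=1$ or $b=1$, then $\mathrm{err}=0$. In both cases, Lemma 2 gives
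$$\mathbb E\|A^{a,b}-A\|_\Pi^2\le\varepsilon^2+6920\kappa^2e\le(84\kappa)^2e.$$
After $\ell^2$ stages,
$$\mathbb E\|A^{\ell,\ell}-A\|_\Pi^2\le K_0\eta^2.\tag{7.2}$$

*Step 3: transmission.* At stage $(a,b)$ we transmit only the nonempty messages with $(i,j)\in I_a\times J_{a,b}$. Each is preceded by its address $(a,b,i,j)$, which takes at most $C\Lambda$ bits. A nonempty message has cost above $1/8$, so its total length is still at most $C\Lambda\,\mathrm{cost}$.

The side information for these positions uses only $A^{a-1,\ell}$ on $I_{a-1}\times[m]$ and $A^{a,b-1}$ on $I_a\times J_{a,b-1}$. By induction, the decoder has both. It therefore recovers $A^{a,b}$ on $I_a\times J_{a,b}$, and finally all of $A^{\ell,\ell}$.

*Step 4: length.* For $a,b\ge2$, Lemma 1 and the bounds $s_{a-1},s_{b-1}\le m$ give
$$\mathbb E\big[w(E)+m\,w(E')\big]\le\frac{16mr}{s_{a-1}s_{b-1}}.$$
This also holds if $a=1$ or $b=1$, because then $s_{a-1}s_{b-1}\le mr$. Each of $I_a$ and $J_{a,b}$ is either all of $[m]$ or a uniform sample independent of the costs at stage $(a,b)$. So the expected total cost of the positions in $I_a\times J_{a,b}$ is at most
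$$2s_as_b\Big(\frac{n_0U^2}{m^2}+\frac{16n_0\varepsilon^2}{s_{a-1}s_{b-1}}\Big)\le2n_0U^2+128q^2n_0\varepsilon^2\le130\,n_0U^2.$$
Hence the whole transmission has expected length at most $\bar L=C\ell^2\Lambda n_0U^2$.

*Step 5: counting.* Apply Markov's inequality to the length and to (7.2). For some realization of the lists, at least half of the members of $\mathcal P$ have transmissions of length at most $4\bar L$ and errors less than $2\sqrt{K_0}\,\eta$. By separation, these transmissions are distinct. Thus $|\mathcal P|\le2^{4\bar L+2}$. Since $n_0U^2\ge1$, the lemma follows. $\square$

*End of the proof of Theorem 3.1.* By Lemma 3, each $\mathcal N_k$ is finite. There are at most $C\Lambda$ of these sets. Taking $A^0$ to be the true function $A$, we get
$$\big|\{B\in\mathcal N:\|B-A\|_\Pi\le U\}\big|\le\exp(C\ell^2\Lambda n_0U^2)\qquad\text{for }U\ge q\varepsilon.\tag{7.3}$$
By maximality, some $A^*\in\mathcal N$ satisfies $\|A^*-A\|_\Pi^2\le64K_0(\varepsilon^2+\Delta_r(A))$.

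Define
$$Z(B)=\frac1n\sum_{k=1}^n\Big[\big(Y_k-\langle B(\tau_k),X_k\rangle\big)^2-\big(Y_k-\langle A(\tau_k),X_k\rangle\big)^2\Big].$$
Each summand has mean $\|B-A\|_\Pi^2$, absolute value at most $12$, and second moment at most $36\|B-A\|_\Pi^2$. Call $B$ *bad* if $Z(B)\le\|B-A\|_\Pi^2/2$. By Bernstein's inequality, this has probability at most $\exp(-cn\|B-A\|_\Pi^2)$.

Let $U_*$ be the largest distance from $A$ to a bad member of $\mathcal N$, or $0$ if there is none. Use (7.3) on the shells $2^kU\le\|B-A\|_\Pi<2^{k+1}U$. By the assumption on $n$,
$$\mathbb P(U_*\ge U)\le\sum_{k\ge0}e^{-4^kn_0U^2}\le2e^{-n_0U^2}\qquad\text{for }U\ge q\varepsilon.$$
Therefore $\mathbb EU_*^2\le3q^2\varepsilon^2$. Since $Z(\hat A)\le Z(A^*)$,
$$\|\hat A-A\|_\Pi^2\le U_*^2+2Z(A^*)_+ .$$
Finally,
$$\mathbb EZ(A^*)_+\le\|A^*-A\|_\Pi^2+\frac{6\|A^*-A\|_\Pi}{\sqrt n}\le4\|A^*-A\|_\Pi^2+\frac3n.$$
Together these give $\mathbb E\|\hat A-A\|_\Pi^2\le9q^2\varepsilon^2+512K_0(\varepsilon^2+\Delta_r(A))$. $\square$

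### 7.2 Proof of Theorem 4.1

Constants may now depend on $\beta,p,L$. In both cases $2^J/N\asymp\rho(N)\le1$.

For $f\in\mathcal F$, Whitney's estimate gives $\|f-P_jf\|_{L_p}\le C2^{-j\beta}$; see [8]. Each $\chi_{j\nu}$ is bounded by $C2^{j/2}$ and supported on one dyadic interval of length $2^{-j}$. Each such interval carries boundedly many of them. By Hölder's inequality, the coefficients $\theta_{j\nu}=\int(f-P_jf)\chi_{j\nu}$ satisfy
$$\|\theta_j\|_{\ell_2}\le\|\theta_j\|_{\ell_p}\le C2^{-j\beta_0}.\tag{7.4}$$

Write $\tilde A=A+\Xi+W$, where $\Xi$ is the first term of (4.2) minus its mean $P_JA$. Let $M$ be a best rank $r$ approximation of $A(t)$. From $\|\check A(t)-\tilde A(t)\|_F\le\|M-\tilde A(t)\|_F$ we get
$$\|\check A(t)-M\|_F^2\le2\langle\check A(t)-M,\ \tilde A(t)-M\rangle.$$
Since $\check A(t)-M$ has rank at most $2r$, it follows, with an absolute constant, that
$$\|\check A(t)-A(t)\|_F^2\le C\big(\mathrm{tail}_r(A(t))+r\|\Xi(t)\|_{\rm op}^2+\|W(t)\|_F^2\big).$$

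We have $|D_J|\le C2^J$ and $\int D_J(s,t)^2ds\le C2^J$. Thus $\Xi(t)$ is a sum of independent centered matrices with norms at most $b=Cm^22^J/n$ and total matrix variance at most $v=Cm^32^J/n$. The matrix Bernstein inequality [19] states that
$$\mathbb P(\|\Xi(t)\|_{\rm op}\ge x)\le2m\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).$$
Integrating, and using $m\le n$, gives
$$\frac r{m^2}\,\mathbb E\|\Xi(t)\|_{\rm op}^2\le\frac{Cr}{m^2}\big(v\log n+b^2\log^2n\big)\le C\,\frac{2^J}N.$$

It remains to bound $\mathbb E\|W_{ab}\|^2$ for each entry $(a,b)$. In Case I, (7.4) bounds it by $C2^{-2J\beta_0}\le C2^J/N$.

In Case II, note that $2\beta+1=2\beta_0+2/p$. Hence $2^J\ge Q/2$, and $\zeta^2\le2^{J+1}/N$. Since $\beta_0\ge1/2$ and $\zeta\le1$, the levels with $2^j>\zeta^{-2}$ contribute at most $C\zeta^{4\beta_0}\le C\zeta^2$.

For $j\in\mathcal J$, let $z$ be an empirical coefficient and $\theta$ its mean. Its variance is at most $4\zeta^2/\log n$, and its summands are bounded by $C\zeta/\log n$. For large $C_1$, Bernstein's inequality gives $\mathbb E(|z-\theta|-C_1\zeta)_+^2\le C\zeta^2/n$. Also,
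$$|\mathrm{soft}(z)-\theta|\le\min(|\theta|,2C_1\zeta)+(|z-\theta|-C_1\zeta)_+.$$
There are at most $Cn$ such coefficients per entry. By (7.4) and the choice of $J$,
$$\mathbb E\|W_{ab}\|^2\le C\zeta^2+C\zeta^{2-p}2^{-Jp\beta_0}\le C\,2^J/N.\qquad\square$$

### 7.3 Proof of Theorem 5.1

We use responses in $\{-2,2\}$. Two such laws with means $x,x'\in[-1,1]$ have Kullback–Leibler divergence at most $(x-x')^2/3$. Put $n_1=48n$. We may assume $\psi_\kappa(n_1)>0$, and we fix $\varepsilon>0$ with $\varepsilon^2<\psi_\kappa(n_1)$. Put $c_0=mr/(n_1\varepsilon^2)$, and fix $f_*\in\mathcal F$.

*Step 1: spreading the footprints.* Let $\mathcal K$ be the convex hull of the functions $\phi/H$, over all $\kappa$-clusters with $u\ge\varepsilon$ and $H\ge n_1u^2/m^2$. By Definition 2, every density $w$ satisfies $\inf_{\Phi\in\mathcal K}w(\Phi)<c_0$.

We claim that $\mathcal K$ is at $L_2$ distance zero from the convex set $\mathcal D=\{h\in L_2:h\le c_0\}$. Otherwise some nonzero $w\in L_2$ has $\inf_{\mathcal K}\int\Phi w\,d\mu>\sup_{\mathcal D}\int hw\,d\mu$. The supremum is finite only if $w\ge0$. After we normalize $w$ to be a density, it equals $c_0$. This is a contradiction.

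Thus, for any $\xi>0$, there are finitely many such clusters $(\mathcal C_k,u_k,H_k,\phi_k)$ and probability weights $\pi_k$ with
$$\sum_k\pi_k\phi_k(t)/H_k\le2c_0$$
outside a set of measure at most $\xi$.

*Step 2: blocks.* Put $d_k=\lfloor H_km^2/(n_1u_k^2)\rfloor\ge1$. A *block of type* $k$ consists of $d_k$ identical columns, whose $m$ entries are drawn independently and uniformly from $\mathcal C_k$.

Condition on all entry functions except one of these draws. Any two values of that draw give sample laws with divergence at most
$$n\cdot\frac{d_k}{m^2}\cdot\frac{16u_k^2}3\le\frac{H_k}9.$$
For a uniform choice among $M\ge2$ hypotheses with mutual information $\mathcal I$, Fano's inequality in the form of [11] bounds the probability of correct identification by $(\mathcal I+\log(2-1/M))/\log M$. Here this is at most $1/9+\log_2(3/2)<3/4$. So each entry of the block has Bayes risk at least $u_k^2/16$. The block contributes at least $\omega_k/16$ to the Bayes risk in $\|\cdot\|_\Pi^2$, where
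$$\omega_k=\frac{d_ku_k^2}m\ \ge\ \frac{mH_k}{2n_1}.$$

Suppose that some $d_k>m/2$. Use one block of this type, cut to at most $m$ columns, and fill any other columns with $f_*$. The rank is at most $2$ and the Bayes risk is at least $\varepsilon^2/32$, which suffices. So assume that all $d_k\le m/2$.

*Step 3: the prior.* Put $\alpha=\kappa^{-2}$. Draw independent Poisson numbers of blocks of each type, with means
$$\nu_k=\frac{\alpha\pi_kn_1\varepsilon^2}{mH_k}.$$
Let $W$ be their total width. If $W\le m$, place them side by side and fill the other columns with $f_*$. Otherwise let all entries equal $f_*$. Then
$$\mathbb EW\le\alpha m,\qquad\Omega:=\sum_k\nu_k\omega_k\ge\frac{\alpha\varepsilon^2}2,\qquad\sum_k\nu_k\phi_k(t)\le2\alpha r,$$
where the last bound holds outside the exceptional set of Step 1.

We use Mecke's formula [15]: a Poisson process $\mathcal Z$ with intensity $\nu$ satisfies
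$$\mathbb E\sum_{x\in\mathcal Z}F(x,\mathcal Z-\delta_x)=\int\mathbb EF(x,\mathcal Z)\,d\nu(x).$$
Reveal the numbers of blocks to the statistician. By Step 2, the Bayes risk is at least
$$\frac1{16}\sum_k\nu_k\omega_k\,\mathbb P(W+d_k\le m)\ \ge\ \frac{(1-2\alpha)\Omega}{16}\ \ge\ \frac\Omega{32}.$$

*Step 4: the rank.* If $W>m$, then $\Delta_r(A)=0$. Otherwise we approximate $A(t)$ as follows. Call a block *active at* $t$ if $t\in E_f$ for one of its $m$ functions. A block of type $k$ is active with probability at most $\phi_k(t)$.

Replace all entries of each inactive block by $g(t)$, where $g$ is the function attached to its cluster. If at most $r-1$ blocks are active, keep them. Otherwise replace all entries of each active block by the value at $t$ of one fixed member of its cluster. The resulting columns are spanned by the all-ones vector and at most $r-1$ others, so the rank is at most $r$.

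The inactive blocks contribute at most $\Omega/\kappa^2$ to $\mathbb E\Delta_r(A)$. An active block is altered only if at least $r-1$ other blocks are active. Outside the exceptional set, Markov's inequality bounds the probability of $r-1$ or more active blocks by $2\alpha r/(r-1)\le4\alpha$. Each cluster has diameter at most $4u_k$. By Mecke's formula, the altered active blocks contribute at most $16\Omega\cdot4\alpha+4\xi\,\mathbb EW/m$. Hence
$$\mathbb E\Delta_r(A)\le65\,\Omega/\kappa^2+\xi.$$

With $K=\kappa^2/4160$, we conclude that
$$R_K(n)\ge\frac\Omega{32}-\frac\Omega{64}-K\xi\ \ge\ \frac{\varepsilon^2}{128\kappa^2}-K\xi.$$
Let $\xi\to0$, and then let $\varepsilon^2\uparrow\psi_\kappa(n_1)$. $\square$

### 7.4 Proof of Theorem 5.2

Constants may depend on $\beta,p,L$. In this proof $N=n/(mr)$. Put
$$k=\big\lfloor\min\{Q,N^{1/(2\beta_0+1)}\}\big\rfloor,\qquad M_0=(Nk^{2/p-1})^{1/(2\beta+1)}.$$
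Then $M_0\ge k\ge1$. Choose a multiple $M$ of $k$ in $[M_0,2M_0]$. Let $g_0$ be a nonzero smooth function supported in $(0,1)$. Set $a=c_1k^{1/p}M^{-\beta}$, which is at most $c_1$ because $\beta\ge1/p$.

Form $kr$ disjoint groups of $d=\lfloor m/(kr)\rfloor$ columns, labelled $(x,y)\in\{0,\dots,k-1\}\times[r]$. Given bits $\omega_{iy\nu}\in\{0,1\}$, give row $i$ of group $(x,y)$ the entry
$$a\sum_{\substack{0\le\nu<M\\ \nu\equiv x\ (\mathrm{mod}\ k)}}\omega_{iy\nu}\,g_0(Mt-\nu).$$
Set all other entries to zero. At each $t$, at most $r$ groups are nonzero, so the rank is at most $r$. The same holds for every derivative.

For $0\le s\le\lfloor\beta\rfloor+1$, the $s$-th derivative of an entry has $L_p$ norm at most $Cak^{-1/p}M^s$. Its modulus of smoothness is therefore at most
$$Cak^{-1/p}\min(1,Mh)^{\lfloor\beta\rfloor+1}\le Cc_1h^\beta.$$
If $\beta=p=1$, its total variation is at most $Cc_1$. So the entries lie in the required class when $c_1$ is small.

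The $mrM$ bits control perturbations with disjoint supports. Each has squared $\Pi$-norm
$$\delta^2=\frac{da^2\|g_0\|^2}{m^2M}\asymp\frac{a^2}{mrkM},\qquad\text{and}\qquad n\delta^2\le Cc_1^2.$$
With the binary responses of section 7.3, neighboring hypotheses have divergence at most $1$ for small $c_1$. Assouad's lemma [20, Theorem 2.12] bounds the minimax risk below by
$$c\,mrM\delta^2\asymp\frac{a^2}k\asymp\Big(\frac{k^\gamma}N\Big)^{\frac{2\beta}{2\beta+1}}.$$
This has the order of the first term of (4.1) if $k\asymp N^{1/(2\beta_0+1)}$, and of the second if $k\asymp Q$. $\square$

### 7.5 Proofs of Proposition 6.1 and Corollary 5.1

*Proof of Proposition 6.1.* (i) Every local packing is a cluster with $E_f=T$. If $n\le m^2/6$, the constraint $H\ge nu^2/m^2$ always holds, because $u\le2$ and $\log2>2/3$. Both claims follow in this case.

If $\mathcal F$ is convex, we may shrink a cluster and its function $g$ toward a member of $\mathcal F$. This reduces $u$ and preserves $H$ and $\phi$. For the first claim, shrink $u^2$ to $\min\{u^2,mrH/n\}$. For the second, shrink $u^2$ by the factor $n_0/n$. In each case the resulting cluster satisfies the constraint at $n$.

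(ii) In any cluster, let $f,f'$ be the two members with the smallest values of $\mu(E_f)$, and put $S=E_f\cup E_{f'}$. The footprint dominates the average of the indicators $\mathbf 1_{E_f}$. Also $\|(f-f')\mathbf 1_{S^c}\|\le2u/\kappa\le u/2$. Hence
$$\mu(S)\le2\int\phi\,d\mu,\qquad\|(f-f')\mathbf 1_S\|\ge\tfrac12\|f-f'\|.\tag{7.5}$$
Hölder's inequality now gives $B\mu(S)^{1/4}\ge1/2$. So $\int\phi\,d\mu\ge1/(32B^4)$, and we take $w=1$. $\square$

*Proof of Corollary 5.1.* If (a) holds, apply Theorem 5.1 with $\kappa=\max\{4,\sqrt{4160K}\}$. If (b) holds, apply Theorem 3.1 with $n_0=\max(n,n')$, letting $\ell\to\infty$ so slowly that $(C\kappa)^{2\ell^2}=m^{o(1)}$.

For the last assertion, Proposition 6.1(i) gives $\psi_\kappa(n)\le48\,\psi_\kappa(48n)$, which handles the first implication. For the second, take $n_0=n/(C\ell^2\log(\kappa mn))$ and use $\psi_\kappa(n_0)\le(n/n_0)\psi_\kappa(n)$. If $n_0<1$, then $n\le m^{o(1)}$, and the trivial bound $R_K(n)\le1$ suffices. $\square$

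## 8. Appendix: Proof of Lemma 1

Write $I=(i_1,\dots,i_s)$ and $J=(j_1,\dots,j_{s'},j'_1,\dots,j'_{s'})$. Put $i_0=i$, $j_0=j$ and $\delta=4r/s$.

*Step 1: a subspace from the sampled rows.* Regard $z_a=B_{i_a}$ as column vectors, and put
$$\Sigma'=\sum_{a=1}^sz_az_a^\top,\qquad\Sigma=\Sigma'+z_0z_0^\top.$$
Let $V$ be the span of the top $\min(2r,m)$ eigenvectors of $\Sigma'$, chosen by a Borel rule. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros. Define
$$\lambda=\frac1r\sum_{k>r}\lambda_k,\qquad h_a=z_a^\top(\Sigma+\lambda\,\mathrm{Id})^+z_a,$$
where $+$ denotes the pseudoinverse. Then $\lambda_{2r+1}\le\lambda$ and
$$\sum_{a=0}^sh_a=\sum_{\lambda_k>0}\frac{\lambda_k}{\lambda_k+\lambda}\le2r.$$
Given $B$, the vectors $z_0,\dots,z_s$ are exchangeable. So the event $G=\{h_0\le1/2\}$ satisfies $\mathbb P(G^c)\le\delta$.

For a unit vector $v\perp V$, we have $v^\top\Sigma'v\le\lambda_{2r+1}\le\lambda$. By the Cauchy–Schwarz inequality,
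$$\langle v,z_0\rangle^2\le h_0\,v^\top(\Sigma+\lambda\,\mathrm{Id})v\le h_0\big(\langle v,z_0\rangle^2+2\lambda\big).$$
Hence $\mathrm{dist}^2(B_i,V)\le4h_0\lambda$ on $G$.

Projecting the $z_a$ onto the top $r$ right singular vectors of $B$ shows that $\mathbb E(r\lambda\mid B)\le(s+1)\,\mathrm{tail}_r(B)/m$. Since $\lambda$ is symmetric in $z_0,\dots,z_s$,
$$\mathbb E\,\mathrm{dist}^2(B_i,V)\mathbf 1_G\le\frac4{s+1}\,\mathbb E\Big[\lambda\sum_{a=0}^sh_a\Big]\le\frac8m\,\mathbb E\,\mathrm{tail}_r(B).\tag{8.1}$$

*Step 2: regression within the row.* Let $\hat v$ be the minimizer of least norm of $\sum_{b=1}^{s'}(B'_{ij_b}-v_{j_b})^2$ over $v\in V$, and put $g=\hat v_j$. Call $k\in[m]$ *predictable* if
$$v_k^2\le\sum_{b=1}^{s'}v_{j_b}^2\qquad\text{for all }v\in V.$$
Let $x_k=B'_{ik}-\hat v_k$ if $k$ is predictable, and $x_k=0$ otherwise.

Condition on $(B,I,B',i)$. Let $P$ be the orthogonal projector of $\mathbb R^{s'+1}$ onto $\{(v_{j_b})_{b=0}^{s'}:v\in V\}$, and let $y=(B'_{ij_b})_{b=0}^{s'}$. The index $j$ is predictable exactly when $P_{00}\le1/2$. Since $\mathrm{tr}\,P\le2r$, exchangeability gives
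$$\mathbb P(j\text{ is not predictable})\le4r/s'.\tag{8.2}$$

If we replace $y_0$ by $g$, then $\hat v$ is a least squares fit on all $s'+1$ indices. Therefore $g=(Py)_0-P_{00}(y_0-g)$, that is,
$$(1-P_{00})(y_0-g)=(y-Py)_0.$$
It follows that $x_j^2\le4(y-Py)_0^2$. By exchangeability, the conditional mean of $(y-Py)_0^2$ equals that of $|y-Py|^2/(s'+1)$. Comparing with the projection of $B'_i$ onto $V$ bounds this mean by $\mathrm{dist}^2(B'_i,V)/m$. The event $G$ is determined by the conditioning variables, so (8.1) gives
$$\mathbb E\,x_j^2\mathbf 1_G\le\frac8m\,\mathbb E\big[\mathrm{dist}^2(B_i,V)\mathbf 1_G+|B_i-B'_i|^2\big]\le\sigma^2.\tag{8.3}$$

*Step 3: validation.* The predictor cannot observe $G$, so it tests its fit on the remaining indices. Put
$$S=\sum_{b=1}^{s'}x_{j'_b}^2,\qquad S_0=\frac{s'\sigma^2}\delta,$$
$$E=\{j\text{ is not predictable}\}\cup\{S>S_0\},\qquad E'=G^c\cap\{x_j^2>S\}.$$
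Both $g$ and $E$ use only the permitted data.

By (8.3), $\mathbb E\,S\mathbf 1_G\le s'\sigma^2$. Hence $\mathbb P(G\cap\{S>S_0\})\le\delta$, and this also holds when $\sigma=0$. Together with (8.2), this gives $\mathbb P(E)\le2\delta+4r/s'$.

Now condition on everything except $j,j'_1,\dots,j'_{s'}$. The corresponding $s'+1$ values of $x_k^2$ are exchangeable, and at most one of them exceeds the sum of the others. Therefore $\mathbb P(E')\le\delta/(s'+1)$.

On $G^c\setminus(E\cup E')$ we have $x_j^2+S\le2S_0$. By the same exchangeability, the conditional mean of $x_j^2\,\mathbf 1\{x_j^2+S\le2S_0\}$ is at most $2S_0/(s'+1)$. Outside $E$ we have $B'_{ij}-g=x_j$. Hence
$$\mathbb E\,(B'_{ij}-g)^2\mathbf 1_{(E\cup E')^c}\le\sigma^2+\delta\cdot\frac{2S_0}{s'+1}\le3\sigma^2.\qquad\square$$
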